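# Consistency of Interpolation with Laplace Kernels is Decided by a Nearest-Neighbor Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when minimum-norm interpolation with the Laplace kernel can be made consistent by tuning its bandwidth. Let $R_k$ be the distance from a test point to its $k$-th nearest training point, and let $D_n=\max_k (R_1/R_k)\log k$. For arbitrary non-atomic input distributions, consistency forces $D_n\to\infty$, even if the bandwidth depends on the labels. If $R_1$ has a single order of magnitude, this condition is also sufficient. For bounded densities on the ball, consistency is therefore possible exactly when the dimension diverges, however slowly. It is also possible for every distribution on the ball with $R_1\gg1/\log n$, and this threshold is sharp.

## 1 Introduction

Which data sets are high-dimensional enough for an exact fit to noisy labels to be harmless? We study this question for
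$$\widehat f_c=\operatorname{argmin}\{\|f\|_{\mathcal H_c}: f(X_i)=Y_i,\ i=1,\dots,n\},$$
where $\mathcal H_c$ is the reproducing kernel Hilbert space (RKHS) of the Laplace kernel $K_c(x,x')=e^{-c\|x-x'\|}$.

Rakhlin and Zhai (2019) proved that no bandwidth $c$ makes $\widehat f_c$ consistent when the inputs have a density bounded above and below on a ball of fixed odd dimension. Their result has been extended to other dimensions, kernels and norms (Buchholz, 2022; Beaglehole et al., 2023; Haas et al., 2023; Karhadkar et al., 2026). These lower bounds keep the dimension fixed and assume a regular design.

The positive results concern a different class of models. They use independent coordinates (Liang and Rakhlin, 2020; Liang et al., 2020), the uniform measure on a sphere (Ghorbani et al., 2021; Zhang et al., 2024), or conditions on the eigenfunctions of the kernel (Mei et al., 2022; Barzilai and Shamir, 2024). In their main examples, $n$ is polynomial in $d$. Other regimes have been studied through a Gaussian universality ansatz (Mallinar et al., 2022; Medvedev et al., 2024), and Belkin et al. (2018) proved a benefit of large $d$ for simplicial interpolation. To our knowledge, no earlier result identifies the geometric property of the data that separates success from failure.

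We identify it. Let $R_1\le\dots\le R_n$ be the distances from an independent test point to $X_1,\dots,X_n$, and define
$$D_n=\max_{1\le k\le n}\frac{R_1}{R_k}\log k. \tag{1}$$
For regular $d$-dimensional data, $R_k/R_1\approx k^{1/d}$, so $D_n$ is of order $\min(d,\log n)$. Ratios of neighbor distances are a familiar way to estimate dimension (Levina and Bickel, 2004). The quantity (1) makes sense for every distribution, and it involves neither the kernel nor the ambient dimension.

Informally, the main theorem says that when $R_1$ has a single order of magnitude,
$$\text{some bandwidth makes }\widehat f_c\text{ consistent}\quad\Longleftrightarrow\quad D_n\to\infty .$$
The implication from left to right does not need the proviso on $R_1$. Neither direction assumes a density, a symmetry, independent coordinates or any property of eigenfunctions.

## 2 Main Theorem

For each $n\ge2$, let $\mathcal P_n$ be a non-atomic distribution on the unit ball of $\mathbb R^{d_n}$, with $d_n$ arbitrary. Let $X_0,\dots,X_n$ be i.i.d. from $\mathcal P_n$, with $X_0$ the test point in (1). The labels are $Y_i=f_0(X_i)+\xi_i$. Given the inputs, the $\xi_i$ are independent and centered, with variance at most $\sigma^2$. Write
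$$\operatorname{Err}(f)=\int(f-f_0)^2\,d\mathcal P_n .$$
We measure $f_0$ in the RKHS $\mathcal F$ of the kernel $1+K_1$. In each dimension, this space contains every smooth function on the closed ball. By the *constant model* we mean $f_0\equiv1$ with noise uniform on $\{-1,1\}$.

The sequence $(\mathcal P_n)$ has a *single scale* if there are numbers $r_n>0$ such that $\log(R_1/r_n)$ is bounded in probability.

**Theorem 2.1.**

(a) *If $\inf_{c>0}\operatorname{Err}(\widehat f_c)\to0$ in probability in the constant model, then $D_n\to\infty$ in probability.*

(b) *If $D_n\to\infty$ in probability and $(\mathcal P_n)$ has a single scale, then there are deterministic bandwidths $c_n$ such that $\mathbb E\operatorname{Err}(\widehat f_{c_n})\to0$, uniformly over $\|f_0\|_{\mathcal F}\le1$ and $\sigma\le1$.*

**Remark 1.** For single-scale data this is a dichotomy. Either one bandwidth sequence learns the whole unit ball of $\mathcal F$, or no data-dependent bandwidth learns even a constant. Which case occurs is unchanged if the inputs are transformed by uniformly bi-Lipschitz maps, since these change each $R_k$ by a bounded factor.

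**Remark 2.** Part (b) is false without a condition on scales. Take $d_n=1$ and $X=e^{-n^3U}$, with $U$ uniform on $[0,1]$. With probability tending to one, all inputs below $X_0$ are within $2R_1$ of it, so $D_n\to\infty$. On the line, however, $\widehat f_c$ vanishes between adjacent inputs whose labels are both $0$, for every $c$. In the constant model, such intervals have expected mass tending to $1/4$.

The proof gives finite-sample bounds. The first consequence supplies the converse to the theorem of Rakhlin and Zhai, and it also covers regular manifolds and fractals.

**Corollary 2.2.** *Fix $\Lambda\ge2$ and let $\kappa=\kappa_n\ge1$. Suppose that for all $0<\rho\le\Lambda$, every ball of radius $\rho$ has mass at most $(\Lambda\rho)^\kappa$, and the support is covered by at most $(\Lambda/\rho)^\kappa$ sets of diameter at most $\rho$. Then some deterministic $c$ satisfies*
$$\mathbb E\operatorname{Err}(\widehat f_c)\le C_\Lambda\big(\|f_0\|_{\mathcal F}^2+\sigma^2\big)\exp\big(-\min(\kappa,\log n)/C_\Lambda\big).$$
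*A consistent bandwidth exists in the constant model if and only if $\kappa_n\to\infty$.*

For $\Lambda\ge6$, the hypothesis holds with $\kappa=d$ for every density on the ball that is at most $\Lambda^d$ times the uniform density.

The second consequence is that separation of the data alone is enough. From here on, $C$ denotes an absolute constant.

**Corollary 2.3.** *For any $\mathcal P_n$, the bandwidth $c=1+(\log n)/(4\pi)$ satisfies*
$$\mathbb E\operatorname{Err}(\widehat f_c)\le C\|f_0\|_{\mathcal F}^2\,n^{-1/4}+C\sigma^2\,\mathbb E\min\big\{(R_1\log n)^{-2},\,n^{-R_1^2/C}\big\}.$$
*It is therefore consistent whenever $R_1\log n\to\infty$ in probability. On the other hand, there is a single-scale sequence with $r_n=1/\log n$ for which no bandwidth is consistent in the constant model.*

The role of $D_n$ is as follows. Noise stops propagating once $cR_1\gg1$, and the signal survives as long as $cR_1$ is below a fixed multiple of $D_n$. So $D_n$ is the width of a window of good bandwidths. Part (a) shows that when this window closes, nothing outside it works.

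## 3 Proof

### 3.1 Outline

(i) For every finite set, we bound the total influence of one label on the leave-one-out predictions at the other points. The bound is dimension-free and decays with $cR_1$. This controls the variance.

(ii) We bound the bias by the number of occupied cells of a random hyperplane tessellation. A covering argument relates this number to $D_n$.

(iii) If $D_n$ is bounded and $c$ is large, the interpolant is close to zero at many test points. If $c$ is small, many test points give a constant weight to one noisy label. This division into two regimes follows Rakhlin and Zhai.

(iv) The matrix $cK_c^{-1}$ increases with $c$, and its diagonal increases slowly. This makes (iii) uniform in $c$.

These steps give two propositions, valid for every non-atomic distribution on any $\mathbb R^d$.

**Proposition 3.1 (Upper bound).** *For $n\ge2$, $c\ge1$ and $m>0$,*
$$\begin{aligned}\mathbb E\operatorname{Err}(\widehat f_c)\le{}&6\|f_0\|_{\mathcal F}^2\Big[\mathbb P\big(D_n<\max(26cR_1,m)\big)+e^{-m/4}\Big]\\&+\sigma^2\,\mathbb E\min\Big\{2,\ \frac2{(cR_1)^2},\ 4e^{-(cR_1)^2/(12D_n)}+20e^{-D_n}\Big\}.\end{aligned}$$

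**Proposition 3.2 (Lower bound).** *For $L\ge1$ and $\eta>0$, there are $\delta>0$ and $n_0$, depending only on $L$ and $\eta$, with the following property. If $n\ge n_0$ and $\mathbb P(D_n\le L)\ge\eta$, then in the constant model*
$$\mathbb P\Big(\inf_{c>0}\operatorname{Err}(\widehat f_c)\ge\delta\Big)\ge\delta .$$

Proposition 3.2, applied along a subsequence, gives Theorem 2.1(a).

For (b), choose $m_n\to\infty$ with $\mathbb P(D_n<m_n)\to0$, and put $c_n=\sqrt{m_n}/r_n$. Then $c_nR_1\to\infty$ in probability, while $\mathbb P(26c_nR_1>m_n)\to0$. Since $R_1\le2$, we also have $c_n\to\infty$. Both terms of Proposition 3.1 with $m=m_n$ tend to zero.

### 3.2 Notation

We write $\preceq$ for the positive semidefinite order and $\circ$ for the entrywise product. For a set $Z=\{z_1,\dots,z_N\}$ of distinct points, let $K=K_c$ be its positive definite kernel matrix, and put
$$Q=K^{-1},\qquad A(c)=cQ,\qquad v_j=1/Q_{jj},\qquad \ell_{ji}=-v_jQ_{ji}\quad(i\ne j).$$
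By block inversion, the interpolant of labels $y$ on $Z\setminus\{z_j\}$ takes the value $\sum_{i\neq j}\ell_{ji}y_i$ at $z_j$. Its residual there is $v_j(Qy)_j$.

Let $\Phi_j\in\mathbb R^N$ be unit vectors with Gram matrix $K$. Then $v_j$ is the squared distance from $\Phi_j$ to the span of the others. In particular,
$$v_j\le1-K_{ij}^2\le2c\|z_i-z_j\|\qquad(i\ne j). \tag{2}$$

We use the classical Gaussian mixture formula
$$e^{-cr}=\int_0^\infty e^{-sr^2}p_c(s)\,ds,\qquad p_c(s)=\frac{c}{2\sqrt\pi}s^{-3/2}e^{-c^2/(4s)}. \tag{3}$$
Since $p_c/c$ decreases with $c$,
$$K_b/b\preceq K_a/a\quad\text{and}\quad A(a)\preceq A(b)\qquad(0<a\le b). \tag{4}$$
*Splitting at $t$* means writing $K=K^{\rm lo}+K^{\rm hi}$, where the two terms integrate (3) over $s<t$ and $s\ge t$. Both are positive semidefinite. The diagonal of $K^{\rm lo}$ is $\operatorname{erfc}(c/(2\sqrt t))$, and $\operatorname{erfc}(z)\le\min(e^{-z},e^{-z^2})$ for $z\ge0$.

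### 3.3 Upper Bound: Control of Influence and Cell Counts

*Proof of Proposition 3.1.* Take $Z=\{X_0,\dots,X_n\}$ and $N=n+1$, and let $f$ be the vector of values of $f_0$ on $Z$. Then
$$\mathbb E\operatorname{Err}(\widehat f_c)\le\mathbb E\,v_0^2(Qf)_0^2+\sigma^2\,\mathbb E\sum_{i\ne0}\ell_{0i}^2 .$$

**Estimate A (variance).** By exchangeability, $\mathbb E\sum_i\ell_{0i}^2=\mathbb E\sum_j\ell_{j0}^2$. Lemmas A.2 and A.3 bound the last sum by the minimum in the proposition.

**Estimate B (bias).** Lemma A.1 gives $\sum_jv_j^2(Qf)_j^2\le2f^\top Qf$. Put $\mu=\mathbf 1^\top Q\mathbf 1$, so that $\mathbf 1\mathbf 1^\top\preceq\mu K_c$. By the Schur product theorem and (4),
$$ff^\top\preceq\|f_0\|_{\mathcal F}^2(\mathbf 1\mathbf 1^\top+K_1)\preceq\|f_0\|_{\mathcal F}^2\,\mu\,(K_c+K_{c+1})\preceq3\|f_0\|_{\mathcal F}^2\,\mu K_c .$$
Hence $f^\top Qf\le3\|f_0\|_{\mathcal F}^2\mu$. Let $\mathcal N(S)$ be the expected number of cells meeting $S$, as defined in Appendix B. Exchangeability and Lemma B.1(a) give
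$$\mathbb E\,v_0^2(Qf)_0^2\le6\|f_0\|_{\mathcal F}^2\;\mathbb E\,\mathcal N(Z)/N. \tag{5}$$

**Estimate C (cells).** Compute the distances $R_k$ and the quantity (1) at each $X_i$, relative to the other $n$ points. Let $I$ be the set of points at which $D_n\ge\max(26cR_1,m)$. For $X_i\in I$, let $k_i$ attain the maximum in (1), and put $\rho_i=R_{k_i}$. The closed ball $B(X_i,\rho_i)$ contains at least $k_i$ points of $Z$, and
$$\log k_i\ge\max(26c\rho_i,m).$$

Select disjoint balls greedily, in decreasing order of radius, and index them by $u$. Their doubles cover $I$, and $\sum_uk_u\le N$. Assign each point of $I$ to one doubled ball containing it, and let $N_u$ be the number assigned to ball $u$. By subadditivity of $\mathcal N$ and Lemma B.1(c),
$$\mathcal N(I)\le\sum_u\sqrt{N_u}\,e^{2\pi c\rho_u}\le\sqrt N\Big(\sum_uk_u^{1/2}\Big)^{1/2}\le Ne^{-m/4}.$$
Here we used $4\pi\le13$ and $k_u^{1/2}\le k_ue^{-m/2}$. Finally, $\mathcal N(Z)\le\mathcal N(I)+|Z\setminus I|$. Taking expectations and substituting in (5) finishes the proof. ∎

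### 3.4 Lower Bound: Choice of Test Points

Sections 3.4–3.6 prove Proposition 3.2. Let $\mathcal X=\{X_1,\dots,X_n\}$, and draw $n+1$ independent test points. For a test point $x$, put $r_x=\operatorname{dist}(x,\mathcal X)$. Call $x$ *regular* if its $k$-th smallest distance to $\mathcal X$, and its $k$-th smallest distance to the other test points, are both at least
$$r_x\max\{1,(\log k)/L\}\qquad\text{for every }k.$$

Given $x$, these two samples of size $n$ are independent and identically distributed. By Jensen's inequality, (1) is at most $L$ for both with probability at least $\eta^2$. By symmetry, $\mathcal X$ is at least as close to $x$ as the other sample on at least half of this event, and then $x$ is regular. So with probability at least $\eta^2/4$, at least $\eta^2n/4$ test points are regular. We condition on such inputs until the end of Section 3.6, so that only $\xi$ is random.

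Let $x$ be regular, and let $z$ range over all other training and test points. Since $\sum k^{-2}\le2$,
$$\sum_ze^{-c\|z-x\|}\le4e^{-cr_x/2}\qquad\text{whenever }cr_x\ge4L. \tag{6}$$
We can therefore choose $H=H(L)\ge64$ such that
$$\sum_{\|z-x\|>Hr_x/2}\exp\big(-2^{-15}\|z-x\|^2/r_x^2\big)\le1/12. \tag{7}$$

Each of the two samples has at most $e^{LH}$ points within $Hr_x$ of $x$. Join two regular points if $\|x-x'\|\le H\max(r_x,r_{x'})$. This graph has average degree at most $2e^{LH}$. By Turán's theorem, it has an independent set $G$ of size at least $2\beta n$, where $\beta=\beta(L,\eta)>0$. The balls $B(x,Hr_x/2)$, $x\in G$, are disjoint.

For a nonempty $S\subset G$, consider the matrices of $Z=\mathcal X\cup S$. Let $y$ equal $Y$ on $\mathcal X$ and $1$ on $S$. We record four facts.

**A large weight.** For every $c>0$ and $x\in S$, there is a training point $X_{i(x)}\in B(x,Hr_x/2)$ with
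$$|\ell_{x,i(x)}|\ge\tfrac18e^{-cr_x-LH}. \tag{8}$$
To see this, apply Lemma A.4 at $x$, whose nearest neighbor $z_1$ is at distance $r_x$. If $\|z-x\|>Hr_x/2$, then $\|z-z_1\|\ge\|z-x\|/2\ge16r_x$. With $t$ as in that lemma,
$$t\|z-z_1\|^2\ge cr_x+2^{-15}\|z-x\|^2/r_x^2 .$$
All weights have modulus at most $\sqrt2$ by Lemma A.2. By (7), these distant points contribute at most $e^{-cr_x}/8$ to the sum in Lemma A.4. The remaining points are training points, and there are at most $e^{LH}$ of them. This proves (8).

**The error equation.** The values of $\widehat f_c$ on $Z$ form a vector $Ka$, with $a$ supported on $\mathcal X$. Hence
$$(Qy)_S=-Q_{SS}\,(\widehat f_c-1)|_S. \tag{9}$$

**The test block.** Suppose $cr_x\ge b\ge\max(4L,5)$ on $S$, and put $q=4e^{-b/2}\le1/2$. By (6), $K_{SS}\preceq(1+q)I$. By Lemma B.1(b), $a^\top Ka\ge(1-q)\|a_S\|^2$ for all $a$. Since $(Q_{SS})^{-1}$ is a Schur complement of $K$,
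$$(1-q)I\preceq(Q_{SS})^{-1}\preceq K_{SS}\preceq(1+q)I. \tag{10}$$

**Increments in $c$.** We have $|Z|\le3n$. Lemmas A.5 and B.1(a) give, for $a\le b$,
$$\mathbb E\,y^\top(A(b)-A(a))y\le\mathbf 1^\top A(b)\mathbf 1+\operatorname{tr}(A(b)-A(a))\le6bn. \tag{11}$$
We will combine this with the Cauchy–Schwarz inequality
$$\|(\Delta w)_S\|^2\le\|\Delta_{SS}\|\;w^\top\Delta w\qquad(\Delta\succeq0). \tag{12}$$

Rescaling the inputs only reparametrizes $c$, so assume that $1$ is a median of $(r_x)_{x\in G}$. Then
$$G^+=\{x\in G:r_x\ge1\}\quad\text{and}\quad G^-=\{x\in G:r_x\le1\}$$
each have at least $\beta n$ points. Let $B\ge\max(4L,5)$ be an integer, to be fixed next.

### 3.5 Large $c$: Control of the Predicted Values

Take $S=G^+$, $\tilde y=y-\mathbf 1_S$ and $F(c)=(A(c)\tilde y)_S$. For $c\ge B$, (10) holds with $q=4e^{-c/2}$. By (9), $F(c)=-cQ_{SS}\widehat f_c|_S$, so
$$\|\widehat f_c|_S\|\le2\|F(c)\|/c .$$

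For fixed $c\ge B$,
$$c^{-2}\,\mathbb E\|F(c)\|^2=\|Q_{S\mathcal X}\mathbf 1\|^2+\|Q_{S\mathcal X}\|_{\rm HS}^2 .$$
We have $Q_{xx}\le2$ on $S$, and $\operatorname{dist}(S,\mathcal X)\ge1$. So Lemma A.2(b) bounds the second term by $8n/c^2$.

For the first term, $Q_{S\mathcal X}=-Q_{SS}K_{S\mathcal X}K_{\mathcal X\mathcal X}^{-1}$. By (10) and Lemma B.1(a),
$$K_{S\mathcal X}K_{\mathcal X\mathcal X}^{-1}K_{\mathcal XS}=K_{SS}-(Q_{SS})^{-1}\preceq2qI,\qquad\mathbf 1^\top K_{\mathcal X\mathcal X}^{-1}\mathbf 1\le n .$$
The first term is therefore at most $8qn$. Altogether, $\mathbb E\|F(c)\|^2\le Cn$.

For an integer $j\ge B$, put $\Delta_j=A(j+1)-A(j)$. By (10), $\|(\Delta_j)_{SS}\|\le C$. By (4) and (12), $\|F(c)-F(j)\|^2\le C\,\tilde y^\top\Delta_j\tilde y$ for all $c\in[j,j+1]$. For $b\ge B$ we have $\mathbf 1_S^\top A(b)\mathbf 1_S\le2b|S|$, so (11) also holds for $\tilde y$, with $6$ replaced by $C$. Summing over dyadic blocks of $j$,
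$$\mathbb E\sup_{c\ge B}\|\widehat f_c|_S\|^2\le C\sum_{j\ge B}\frac{n+\mathbb E\,\tilde y^\top\Delta_j\tilde y}{j^2}\le\frac{Cn}B .$$

Fix $B=B(L,\eta)$ so large that, with probability at least $3/4$, this supremum is at most $\beta n/4$. On that event,
$$\sum_{x\in G}(\widehat f_c(x)-1)^2\ge\beta n/4\qquad\text{for all }c\ge B. \tag{13}$$

### 3.6 Small $c$: Control of the Residuals

The distances $r_x$ on $G^-$ may have very different sizes, so we treat each scale separately. For $l\ge0$, let
$$S_l=\{x\in G^-:2^{-l-1}<r_x\le2^{-l}\},$$
and omit empty sets. Let $A^l(c)$ and $y^l$ be the matrix and vector attached to $\mathcal X\cup S_l$. Apply (10) at bandwidth $2^{l+1}B$, and then use (4). This gives
$$\|2^{-l}A^l(c)_{S_lS_l}\|\le4B\qquad(c\le B). \tag{14}$$
Now define $F(c)\in\mathbb R^{G^-}$ by $F(c)|_{S_l}=2^{-l}(A^l(c)y^l)_{S_l}$. By (9) and (14),
$$\|F(c)\|\le4B\,\|(\widehat f_c-1)|_{G^-}\|. \tag{15}$$

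**One bandwidth.** Fix $c\le B$. For $x\in S_l$, the coordinate $F(c)_x$ is the leave-one-out residual at $x$ in $\mathcal X\cup S_l$, multiplied by $2^{-l}c/v_x$. By (2), this factor is at least $1/2$.

The residual has the form $\mu_x-\sum_i\ell_{xi}\xi_i$, with $\mu_x$ nonrandom and $|\ell_{xi}|\le\sqrt2$. By (8), there are distinct indices $i(x)$ with $|\ell_{x,i(x)}|\ge\theta:=e^{-B-LH}/8$. Put $\gamma=\theta\sqrt\beta/16$. Lemma C.1 gives
$$\mathbb P\big(\|F(c)\|\le2\gamma\sqrt n\big)\le C_\theta(\beta n)^{-1/8}. \tag{16}$$

**All bandwidths.** The function
$$\Psi(c)=\sum_l2^{-l}(y^l)^\top A^l(c)y^l$$
is continuous and nondecreasing. Extend it to $c=0$ using the monotone limits $A^l(0+)$. By (11), $\mathbb E[\Psi(B)-\Psi(0)]\le12Bn$. By (12) and (14),
$$\|F(b)-F(c)\|^2\le4B\,(\Psi(b)-\Psi(c))\qquad(0<c\le b\le B).$$

Divide $(0,B]$ into $J$ intervals on which the increments $V_1,\dots,V_J$ of $\Psi$ have equal expectations. Each $V_j$ is a sum of squares of affine functions of $\xi$. The Khintchine and Minkowski inequalities give $\mathbb EV_j^2\le3(\mathbb EV_j)^2$. Therefore
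$$\mathbb P\Big(\max_jV_j>\frac{\gamma^2n}{4B}\Big)\le\frac{CB^4}{J\gamma^4}.$$
Fix $J=J(L,\eta)$ so that this is at most $1/8$. Apply (16) at the $J$ right endpoints, which do not depend on $\xi$. For $n\ge n_0(L,\eta)$, with probability at least $3/4$ we obtain $\|F(c)\|\ge\gamma\sqrt n$ for all $c\le B$.

**Conclusion.** Combine this with (13) and (15), and remove the conditioning. For some $\gamma'=\gamma'(L,\eta)>0$, with probability at least $\eta^2/8$, every $\widehat f_c$ has total squared error at least $\gamma'n$ on the $n+1$ test points.

Suppose the training data satisfy $\inf_c\operatorname{Err}(\widehat f_c)<\delta$. By continuity, we can use them to choose a rational $c$ with $\operatorname{Err}(\widehat f_c)<\delta$. By Markov's inequality, its total test error reaches $\gamma'n$ with conditional probability at most $2\delta/\gamma'$. Hence
$$\mathbb P\Big(\inf_c\operatorname{Err}(\widehat f_c)\ge\delta\Big)\ge\eta^2/8-2\delta/\gamma'.$$
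Taking $\delta$ small proves Proposition 3.2. ∎

## Appendix A. Inequalities for the Kernel Matrix

The statements in this appendix hold for every finite set $Z$, in every dimension. The first is in the spirit of Oppenheim's inequality for entrywise products.

**Lemma A.1.** *If $\Gamma$ is positive definite, then $\Gamma\circ\Gamma\succeq\operatorname{diag}\big((\Gamma^{-1})_{jj}^{-2}\big)$. In particular, $K\succeq\frac12\operatorname{diag}(v_j^2)$.*

*Proof.* Let $\psi_j$ be vectors with Gram matrix $\Gamma$. The distance from $\psi_j$ to the span of the others is $s_j=(\Gamma^{-1})_{jj}^{-1/2}$. Choose unit vectors $u_j$ with $\langle u_j,\psi_k\rangle=s_j\delta_{jk}$. Let $(o_j)$ be the Gram–Schmidt orthonormalization of $(\psi_j)$, so that $\langle o_j,\psi_j\rangle\ge s_j$.

For $T=\sum_ka_k\psi_k\psi_k^\top$, we have $\langle To_j,u_j\rangle=a_js_j\langle o_j,\psi_j\rangle$. Thus
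$$a^\top(\Gamma\circ\Gamma)a=\|T\|_{\rm HS}^2=\sum_j\|To_j\|^2\ge\sum_ja_j^2s_j^4 .$$
The last claim follows from $K\circ K=K_{2c}\preceq2K$. ∎

**Lemma A.2 (Influence of one label).** *For every $i$,*
$$\text{(a)}\ \sum_{j\ne i}\ell_{ji}^2\le2,\qquad\text{(b)}\ \sum_{j\ne i}\ell_{ji}^2\,c^2\|z_j-z_i\|^2\le2,\qquad\text{(c)}\ \sum_{j\ne i}\ell_{ji}^2\le4(1-v_i).$$

*Proof.* Translate and rescale so that $z_i=0$ and $c=1$. Put $\alpha=Qe_i$ and $a=Q_{ii}$, so that $\ell_{ji}=-v_j\alpha_j$. By (4), $M=2K-K\circ K$ is positive semidefinite. Define
$$u=a^{-1/2}\sum_j\alpha_j\Phi_j,\qquad U=\sum_j\alpha_j\Phi_j\Phi_j^\top .$$
Then $\|u\|=1$ and $\langle u,\Phi_j\rangle=a^{-1/2}\delta_{ij}$. It follows that $Uu=\sqrt a\,\Phi_i$ and $u^\top Uu=1$. With $\Pi=I-uu^\top$, we get
$$U=\Pi U\Pi-uu^\top+\sqrt a\,(\Phi_iu^\top+u\Phi_i^\top),\qquad\|U\|_{\rm HS}^2=\|\Pi U\Pi\|_{\rm HS}^2+2a-1 .$$
On the other hand, $\|U\|_{\rm HS}^2=\alpha^\top(K\circ K)\alpha=2a-\alpha^\top M\alpha$. The term $2a$ cancels, leaving
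$$\|\Pi U\Pi\|_{\rm HS}^2+\alpha^\top M\alpha=1. \tag{17}$$

(a) Let $\Pi'=I-\Phi_i\Phi_i^\top$. Then $\Pi'U\Pi'=\Pi'(\Pi U\Pi-uu^\top)\Pi'$, so $\|\Pi'U\Pi'\|_{\rm HS}^2\le2$ by (17). The Gram matrix $\Gamma$ of $(\Pi'\Phi_j)_{j\ne i}$ is a Schur complement of $K$, and so $(\Gamma^{-1})_{jj}=Q_{jj}$. By Lemma A.1,
$$\sum_{j\ne i}\alpha_j^2v_j^2\le\sum_{j,k\ne i}\alpha_j\alpha_k\Gamma_{jk}^2=\|\Pi'U\Pi'\|_{\rm HS}^2\le2 .$$

(b) This step is a discrete analogue of Caccioppoli's inequality. Let $E_{jk}=\|z_j-z_k\|^2K_{jk}$. Expand the square, use $K\alpha=e_i$ and $z_i=0$, and then apply Lemma A.1 and the Schur product theorem:
$$-\alpha^\top E\alpha=2\sum_{j,k}\alpha_j\alpha_kK_{jk}\langle z_j,z_k\rangle\ge\sum_j\alpha_j^2v_j^2\|z_j\|^2 .$$
By (17), it suffices to prove $2M+E\succeq0$. Integration by parts in (3) shows that $E$ is a mixture of Gaussian kernel matrices with signed density $p_1'$. With $w=3/(4s)$, the mixing density of $2M+E$ is therefore
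$$4p_1-2p_2+p_1'=p_1\cdot\big[4(1-e^{-w})-2w+\tfrac49w^2\big].$$
This is nonnegative, because $2w-\frac49w^2\le\frac94\min(w,1)\le4(1-e^{-w})$.

(c) Apply Lemma A.1 to the vector $\alpha-e_i$. This gives
$$\sum_{j\ne i}\ell_{ji}^2\le2(a-1)=2(1-v_i)/v_i .$$
Use this bound if $v_i\ge1/2$, and use (a) otherwise. ∎

**Lemma A.3.** *Suppose $|Z|\ge3$. Let $R_k$ be the ordered distances from $z_i$ to the other points, and let $D$ be given by (1). Then*
$$1-v_i\le e^{-(cR_1)^2/(12D)}+5e^{-D}.$$

*Proof.* Put $q=1-v_i$. Then $q=\sum_j\ell_{ij}K_{ij}=\sum_{j,k}\ell_{ij}\ell_{ik}K_{jk}$, with sums over indices other than $i$. Split $K$ at $t=3D/R_1^2$. By Cauchy–Schwarz,
$$\sum_j\ell_{ij}K^{\rm lo}_{ij}\le(qK^{\rm lo}_{ii})^{1/2}\le(q+K^{\rm lo}_{ii})/2 .$$
Since $|\ell_{ij}|\le\sqrt2$, it follows that
$$q\le e^{-c^2/(4t)}+2\sqrt2\sum_ke^{-tR_k^2}.$$
Finally, $tR_k^2\ge3DR_k/R_1\ge D+2\log k$, and $2\sqrt2\,\pi^2/6<5$. ∎

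**Lemma A.4.** *Let $z_1$ be a nearest neighbor of $z_0$ in $Z$, at distance $r$. Put $t=\max\{(64r)^{-2},\,c/(128r)\}$. Then*
$$\sum_{j\ne0}|\ell_{0j}|\,e^{-t\|z_j-z_1\|^2}\ge\tfrac14e^{-cr}.$$

*Proof.* Put $a=e^{-cr}$ and $h=1-a^{32}$. Split $K$ at the value $t'$ for which $K^{\rm lo}$ has diagonal $a^{32}$. The two bounds on $\operatorname{erfc}$ give $t'\ge t$. Hence $0\le K^{\rm hi}_{j1}\le he^{-t\|z_j-z_1\|^2}$.

The vector $w=e_0-\sum_{j\ne0}\ell_{0j}e_j$ satisfies $w^\top Ke_1=0$ and $w^\top Kw=v_0\le1-a^2$. By Cauchy–Schwarz,
$$|w^\top K^{\rm hi}e_1|=\big|(1-h)\,w^\top K^{\rm hi}e_1-h\,w^\top K^{\rm lo}e_1\big|\le\sqrt{h(1-h)v_0}.$$
Since $K_{01}^{\rm hi}\ge a-a^{32}$,
$$\frac1h\sum_{j\ne0}\ell_{0j}K^{\rm hi}_{j1}\ge\frac{a-a^{32}}{1-a^{32}}-\Big(\frac{a^{32}}{1+a^2+\dots+a^{30}}\Big)^{1/2}\ge\frac a2-\frac a4 .$$
The bound on $K^{\rm hi}_{j1}$ now gives the claim. ∎

**Lemma A.5.** *For $0<a\le b$ and every $i$, we have $A(b)_{ii}-A(a)_{ii}\le b$.*

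*Proof.* Work at bandwidth $c$, and let $V$ be the span of $(\Phi_j)_{j\ne i}$. The vectors $\Phi_j\otimes\Phi_j$ have Gram matrix $K_{2c}$, and those with $j\ne i$ lie in $V\otimes V$. The projection of $\Phi_i\otimes\Phi_i$ onto $V\otimes V$ has squared norm $(1-v_i)^2$. Thus
$$A(2c)_{ii}-A(c)_{ii}\le\frac{2c}{2v_i-v_i^2}-\frac c{v_i}=\frac c{2-v_i}\le c .$$
Sum over $c=b/2,b/4,\dots$ and use (4). ∎

## Appendix B. Random Hyperplanes

Let $(g,u)$ range over a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $\lambda\,N(0,I)(dg)\,du$, where $\lambda=c\sqrt{\pi/2}$. The hyperplanes $\{x:\langle g,x\rangle=u\}$ form a stationary tessellation. The number separating $x$ from $x'$ is Poisson with mean $c\|x-x'\|$. Hence $K_c(x,x')$ is the probability that $x$ and $x'$ share a cell. Such partition representations are well known (Rahimi and Recht, 2007; O'Reilly and Tran, 2022).

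For a finite set $S$, let $\mathcal N(S)$ be the expected number of cells meeting $S$. The quantity $\mathbf 1^\top Q\mathbf 1$ below is the *magnitude* of the metric space $cZ$ (Leinster, 2013). Meckes (2020) bounds magnitude in terms of intrinsic volumes. We use cell counts because they are subadditive.

**Lemma B.1.**

(a) $\mathbf 1^\top Q\mathbf 1\le\mathcal N(Z)\le|Z|$.

(b) $K\succeq\operatorname{diag}\big((1-\sum_{j\ne i}K_{ij})_+\big)$.

(c) *If $S$ lies in a ball of radius $\rho$, then $\mathcal N(S)\le\sqrt{|S|}\,e^{\pi c\rho}$.*

*Proof.* For every vector $a$,
$$a^\top Ka=\mathbb E\sum_{\text{cells }W}\Big(\sum_{z_j\in W}a_j\Big)^2 .$$
Cauchy–Schwarz gives $(\mathbf 1^\top a)^2\le\mathcal N(Z)\,a^\top Ka$, and $a=Q\mathbf 1$ yields (a). For (b), keep only the cells that contain one point. By a union bound, $z_i$ is alone in its cell with probability at least $(1-\sum_{j\ne i}K_{ij})_+$.

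For (c), center the ball at the origin. Call the side of a hyperplane that does not contain the origin its far side. Given $u$, a point of $S$ is on the far side with probability at most $\frac12e^{-u^2/(2\rho^2)}=o(u)^2$, where $o(u)=2^{-1/2}e^{-u^2/(4\rho^2)}$.

Independently select one side of each hyperplane, taking the far side with probability $o(u)/(1+o(u))$. Given the hyperplanes, let $\varphi(x)$ be the probability that all the selected sides contain $x$. This function is constant on cells, and its values on distinct cells sum to at most one. The exponential formula for Poisson processes gives, for $x\in S$,
$$\mathbb E\frac1{\varphi(x)}\le\exp\Big(\lambda\int_{\mathbb R}2o(u)\,du\Big)=e^{2\pi c\rho}.$$
By Cauchy–Schwarz, the squared number of cells meeting $S$ is at most $\sum_{x\in S}1/\varphi(x)$. Take expectations and apply Jensen's inequality. ∎

## Appendix C. A Small-Ball Estimate

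**Lemma C.1.** *Let $W$ be an $m\times n$ matrix with entries bounded by $\sqrt2$ in modulus. Suppose there are distinct indices $i(x)$, one for each row $x$, with $|W_{x,i(x)}|\ge\theta$, where $0<\theta\le1$. If $\xi$ is uniform on $\{-1,1\}^n$, then for every $\mu\in\mathbb R^m$,*
$$\mathbb P\big(\|\mu+W\xi\|\le\theta\sqrt m/4\big)\le C_\theta\,m^{-1/8}.$$

*Proof.* We may assume $m$ is large. Put $\zeta=\mu+W\xi$, and call row $x$ heavy if $\mu_x^2+\|W_x\|^2>\sqrt m$.

A heavy row satisfies $\mathbb P(|\zeta_x|\le1)\le Cm^{-1/8}$. If $\|W_x\|\ge m^{1/8}$, this follows from the Berry–Esseen theorem. Otherwise $|\mu_x|\ge m^{1/4}/2$, and it follows from Chebyshev's inequality. If at least half the rows are heavy, Markov's inequality shows that at least $m/4$ coordinates exceed $1$ in modulus, with probability at least $1-Cm^{-1/8}$. This proves the claim in that case.

Otherwise, let $I$ be the set of rows that are not heavy, so that $|I|\ge m/2$. Put
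$$T=\sum_{x\in I}\operatorname{sign}(W_{x,i(x)})\,\xi_{i(x)}\,\zeta_x .$$
Then $\mathbb ET\ge\theta|I|$. Since the $i(x)$ are distinct,
$$\operatorname{Var}T\le\sum_{x\in I}\big(\mu_x^2+2\|W_x\|^2\big)\le2m^{3/2}.$$
So $T>\theta|I|/2$ with probability at least $1-C\theta^{-2}m^{-1/2}$. On that event, $\|\zeta\|\ge T/\sqrt{|I|}>\theta\sqrt m/4$. ∎

## Appendix D. Bounds on Nearest-Neighbor Distances

If every ball of radius $\rho$ centered in the support has mass at most $p$, then
$$\mathbb P(R_k\le\rho)\le\binom nkp^k\le(enp/k)^k. \tag{18}$$

*Proof of Corollary 2.2.* Put $\tau=\min(\kappa,\log n)$, $h=n^{-1/\kappa}$ and $\lambda=e^3\Lambda$. By (18), outside an event of probability at most $\sum_ke^{-2\kappa k}\le2e^{-2\kappa}$, we have $R_k\ge hk^{1/\kappa}/\lambda$ for all $k$.

Next take $k=\lceil e^\tau\rceil\le\min(n,2e^\kappa)$. If $\lambda h\le\Lambda$, partition the support into at most $ne^{-3\kappa}$ sets of diameter at most $\lambda h$. At most $kne^{-3\kappa}$ of the points $X_0,\dots,X_n$ lie in sets that contain $k$ or fewer of them. By exchangeability, $\mathbb P(R_k>\lambda h)\le2e^{-2\kappa}$. This bound is trivial if $\lambda h>\Lambda$.

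Since $\max_{k\le n}k^{-1/\kappa}\log k\le\tau$, with probability at least $1-4e^{-2\kappa}>2/5$ we have
$$h/\lambda\le R_1\le\lambda h,\qquad\tau/(\lambda h)\le D_n/R_1\le\lambda\tau/h .$$
In particular, $\tau/\lambda^2\le D_n\le\lambda^2\tau$ on this event.

Apply Proposition 3.1 with $c=\tau/(26\lambda h)$ and $m=\tau/\lambda^2$ to get the stated bound. If this $c$ is below $1$, then $\tau<26\lambda$. In that case $c=1$ gives error at most $12\|f_0\|_{\mathcal F}^2+2\sigma^2$, which suffices. If $\kappa_n$ is bounded along a subsequence, Proposition 3.2 rules out consistency. ∎

*Proof of Corollary 2.3.* By (5) and Lemma B.1(c) with $\rho=1$, the bias term is at most $6e^\pi\|f_0\|_{\mathcal F}^2n^{-1/4}$. Since $R_n\le2$, we have $\frac12R_1\log n\le D_n\le\log n$. Estimate A then gives the variance term.

For sharpness, let $\mathcal P_n$ be uniform on the $J=\lceil n/\log n\rceil$ segments
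$$\{e_a/2+te_0:0\le t\le1/2\},\qquad a=1,\dots,J,$$
where $e_0,\dots,e_J$ are orthonormal. For $\rho\le1/4$, a ball of radius $\rho$ centered in the support has mass between $2\rho/J$ and $4\rho/J$. So the sequence has a single scale, with $r_n=1/\log n$.

For $\varepsilon<1/4$, (18) gives
$$\mathbb P\Big(R_k\le\varepsilon\frac{\log k}{\log n}\text{ for some }2\le k\le n\Big)\le\sum_{k\ge2}(4\varepsilon)^k .$$
Outside this event, $D_n\le R_1(\log n)/\varepsilon$. Hence $D_n$ is bounded in probability, and Theorem 2.1(a) applies. ∎
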